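# Radial Search with Bounded Cumulative Residual

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact radial search in $\mathbb R^n$ is considered, with subgradients bounded by $G$ in an arbitrary norm. If a repeated ray returns the same subgradient, the rays can be chosen so that the sum of all subgradients obtained never exceeds $251\,nG$ in norm. A second rule makes the certified error bounds of all iterates sum to $O(Gn\log 2n)$. For the $\ell_1$ norm, no deterministic rule improves either order. Applications to nonconvex constraint aggregation and to price adjustment are given.

*Key words:* Nonsmooth optimization, radial search, aggregation, Steinitz lemma.

## 1 The method

This note concerns the radial search of Ermoliev and Ruszczyński [5] for the problem

$$\min f(x),\quad x\in\mathbb R^n. \tag{1.1}$$

Their assumptions on $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are retained:

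(A1) $f$ is closed, convex and co-finite;

(A2) $0\in\operatorname{int}\operatorname{dom}f$.

A *search* in direction $d$ returns a minimizer $x(d)$ of $f$ on $\{\mu d:\mu\ge0\}$ and a subgradient $g(d)\in\partial f(x(d))$ with $\langle g(d),x(d)\rangle=0$ and $\langle g(d),d\rangle\ge0$. Such a subgradient exists [12, Thm. 27.4], and

$$f(y)\ge f(x(d))+\langle g(d),y\rangle\quad\text{for all }y. \tag{1.2}$$

The vectors $g(d)$ are bounded, because $f$ is bounded below everywhere and bounded above near $0$. We write $x^*$ for a solution of (1.1), $x^k$ and $g^k$ for the results of the $k$th search, and

$$S^N=g^1+\dots+g^N$$

for the *cumulative residual*. In constraint aggregation, $S^N$ is, up to sign, the constraint violation accumulated by the first $N$ decisions.

With equal weights, the method of [5] searches next in direction $-S^N$. As long as these searches leave the origin, $|S^N|^2=\sum_{k\le N}|g^k|^2$, where $|\cdot|$ is the Euclidean norm. Subgradients bounded away from zero therefore give growth of order $\sqrt N$, even in the plane. Can other rays keep $S^N$ bounded forever, with every search counted and with no dependence on the conditioning of $f$?

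We show that they can. Fix any norm $\|\cdot\|$ for the subgradients. By John's theorem [10], after a linear change of variables we may assume that

$$|g|\le\|g\|\le\sqrt n\,|g|. \tag{1.3}$$

The bound on $S^N$ uses only two properties of the searches.

(A3) $\langle g(d),d\rangle\ge0$ and $\|g(d)\|\le G$ for all $d$;

(A4) a repeated direction returns the same answer.

The first algorithm generates new directions. It has a parameter $p\ge2$ and does not use $G$. We write $z_+=\max(0,z)$.

**ALGORITHM 1**

**Step 0:** Set $u^0=0$, $I_0=\emptyset$, $F_0(u)=\frac12|u|^2$ and $t=1$.

**Step 1:** Search in direction $u^{t-1}$ and let $b^t=g(u^{t-1})$. If $b^t=0$, stop. Otherwise put $v^t=-b^t/\|b^t\|$.

**Step 2:** Find $u^t$ by minimizing
$$F_{t-1}(u)-3(p+1)\langle v^t,u\rangle^{1/(p+1)}$$
subject to $\langle v^t,u\rangle\ge0$. Define
$$\gamma_t=\langle v^t,u^t\rangle^{1/(p+1)},\qquad \varphi_t(u)=\frac{\gamma_t}{2}\left(3-\gamma_t^{-p-1}\langle v^t,u\rangle\right)_+^2 .$$

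**Step 3:** Put $I_t=\{i\in I_{t-1}\cup\{t\}:\varphi_i(u^t)>0\}$ and
$$F_t(u)=\tfrac12|u|^2-\sum_{i=1}^t\gamma_i^{-p}\langle v^i,u\rangle+\sum_{i\in I_t}\varphi_i(u).$$
Begin stage $t+1$ at Step 1.

For $i\le t$ define the weights

$$a_{it}=\begin{cases}\gamma_i^{-p}\left(4-\gamma_i^{-p-1}\langle v^i,u^t\rangle\right)&\text{if } i\in I_t,\\ \gamma_i^{-p}&\text{otherwise.}\end{cases}$$

The second algorithm inserts repetitions of old directions between the new ones.

**ALGORITHM 2**

Run Algorithm 1 with $p=2$. If it stops, repeat its last search forever. At the end of each stage $t$, carry out two further steps.

**Step 4:** Put $\epsilon_t=\gamma_t\|b^t\|/(16n)$ and
$$w_{it}=\sum_{\tau=i}^t\epsilon_\tau a_{i\tau},\qquad P^t=\sum_{i=1}^t\max\left(1,\frac{w_{it}}{\|b^i\|}\right)b^i .$$

**Step 5:** Let $S$ be the current cumulative residual. Write $P^t-S=\sum_{i\le t}z_ib^i$, where $z\ge0$ has at most $n$ nonzero entries. Let $\lambda$ increase from $0$ to $1$, and repeat the search in direction $u^{i-1}$ whenever $\lambda z_i$ reaches a positive integer. Ties are broken arbitrarily.

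Our main result, Theorem 1.4, is a counterpart of the Steinitz lemma. That lemma orders a known family of vectors with zero sum so that all partial sums have norm at most $nG$ [8]. Here a vector becomes known only by being added to the sum. For herding, where $g(d)$ maximizes $\langle\cdot,d\rangle$ over a set, the bounds of [1, 3] depend on the radius of a ball around zero in the convex hull of that set. Radial subgradients, however, all satisfy $\langle g,x^*\rangle\le0$.

The closest methods are the low-regret cutting plane algorithms. In our setting they bound the scalar $-\langle S^N,x^*\rangle$ uniformly in $N$. The dependence on $n$ was reduced from $\exp(O(n\log n))$ in [7] to $O(n)$ (see [2] and its references), and then to the optimal $O(\sqrt n)$ in [13, 9]. These results do not bound the vector $S^N$. Algorithm 1 adapts the idea of revoking metric updates from [9], and the trace argument in Lemma 1.2 comes from [2]. The additional ingredients are the large weights $\gamma_i^{-p}$ and the schedule of repetitions which they permit.

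We begin with two lemmas on Algorithm 1. Both assume only (A3).

**Lemma 1.1.** *Step 2 is well defined and $\gamma_t>0$. The point $u^t$ minimizes $F_t$, one has $F_t(u^t)\ge\sum_{i\le t}\gamma_i$, and*

$$u^t=\sum_{i=1}^ta_{it}v^i,\qquad a_{it}\ge\gamma_i^{-p}. \tag{1.4}$$

*Proof.* We use induction on $t$. The objective of Step 2 is continuous and strongly convex. On the boundary of the half-space its derivative in direction $v^t$ is $-\infty$. Hence the minimizer exists, $\gamma_t>0$, and

$$\nabla F_{t-1}(u^t)=3\gamma_t^{-p}v^t. \tag{1.5}$$

Step 3 adds to $F_{t-1}$ the function $\varphi_t-\gamma_t^{-p}\langle v^t,\cdot\rangle$. At $u^t$ this function has value $\gamma_t$ and gradient $-3\gamma_t^{-p}v^t$. The terms removed in Step 3 vanish at $u^t$ together with their gradients. Thus $\nabla F_t(u^t)=0$ and

$$F_t(u^t)=F_{t-1}(u^t)+\gamma_t\ge F_{t-1}(u^{t-1})+\gamma_t .$$

The equation $\nabla F_t(u^t)=0$ is the equality in (1.4). The inequality holds because $\langle v^i,u^t\rangle<3\gamma_i^{p+1}$ for $i\in I_t$. □

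**Lemma 1.2.** *Let $q=2p+1$. For every completed stage $T$ one has $\gamma_T^q\le3$ and*

$$\sum_{t=1}^T\gamma_t+\tfrac12|u^T|^2\le24\,qn. \tag{1.6}$$

*Proof.* Fix $T$ and $t\in I_T$, and abbreviate $v=v^t$, $\gamma=\gamma_t$. Define

$$H=\mathrm{Id}+\sum_{i\in I_T,\ i<t}\gamma_i^{-q}v^i(v^i)^{\top},\qquad H_+=H+\gamma^{-q}vv^{\top},\qquad \sigma=\langle v,H^{-1}v\rangle .$$

A removed index never returns, so every $i$ in this sum belongs to $I_{t-1}\cap I_t$. Its function $\varphi_i$ is therefore quadratic on the segment $[u^{t-1},u^t]$, with Hessian $\gamma_i^{-q}v^i(v^i)^\top$. The remaining functions $\varphi_i$ in $F_{t-1}$ are convex.

Put $y=u^t-u^{t-1}$. From (1.5), the equation $\nabla F_{t-1}(u^{t-1})=0$ and the Cauchy–Schwarz inequality we get

$$3\gamma^{-p}\langle v,y\rangle=\langle\nabla F_{t-1}(u^t)-\nabla F_{t-1}(u^{t-1}),y\rangle\ge\langle y,Hy\rangle\ge\frac{\langle v,y\rangle^2}{\sigma}. \tag{1.7}$$

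By (A3), $\langle v,u^{t-1}\rangle\le0$, so $\langle v,y\rangle\ge\gamma^{p+1}$. Thus (1.7) gives $\sigma\ge\gamma^q/3$. Since $\sigma\le|v|^2\le1$ and $T\in I_T$, the first assertion follows. Moreover,

$$\langle v,H_+^{-1}v\rangle=\frac{\sigma}{1+\gamma^{-q}\sigma}\ge\frac{\gamma^q}{4}.$$

The function $H\mapsto\operatorname{tr}H^{-1/q}$ is convex on positive definite matrices. We apply its gradient inequality at $H_+$, and then Jensen's inequality in an eigenbasis of $H_+$, which is valid because $|v|\le1$:

$$\operatorname{tr}H^{-1/q}-\operatorname{tr}H_+^{-1/q}\ge\frac{\langle v,H_+^{-1-1/q}v\rangle}{q\gamma^{q}}\ge\frac{\langle v,H_+^{-1}v\rangle^{1+1/q}}{q\gamma^{q}}\ge\frac{\gamma}{4^{1+1/q}\,q}\ge\frac{3\gamma}{16q}.$$

The last step uses $q\ge5$. As $t$ runs through $I_T$, the left sides telescope, starting from $\operatorname{tr}\mathrm{Id}=n$. Hence

$$F_T(0)=\frac92\sum_{t\in I_T}\gamma_t\le24\,qn.$$

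By strong convexity $F_T(u^T)+\frac12|u^T|^2\le F_T(0)$, and Lemma 1.1 yields (1.6). □

For $p=2$ we obtain

$$\gamma_t^2<2,\qquad \sum_t\epsilon_t\le\tfrac{15}{2}G,\qquad |u^t|\le16\sqrt n,\qquad \|u^t\|\le16n. \tag{1.8}$$

The vector $P^t$ is the planned value of the residual. It contains each $b^i$ at least once, whether or not the relations (1.4) have yet called for that much of it. The next lemma shows that this excess stays bounded.

**Lemma 1.3.** *Under (A3), the vectors of Step 4 satisfy $\|P^t\|\le248\,nG$.*

*Proof.* By (1.4), $\sum_iw_{it}v^i=\sum_{\tau\le t}\epsilon_\tau u^\tau$. Therefore

$$-P^t=\sum_{\tau=1}^t\epsilon_\tau u^\tau+\sum_{i=1}^t\left(\|b^i\|-w_{it}\right)_+v^i. \tag{1.9}$$

By (1.8), the first sum has norm at most $120\,nG$. Divide the indices of the nonzero terms of the second sum into the classes

$$U_j=\{i\le t:\ w_{it}<\|b^i\|,\ \ 2^{-j}\le\gamma_i<2^{1-j}\},\qquad j=0,1,2,\dots$$

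If $U_j$ is nonempty and $i$ is its smallest element, then (1.4) gives

$$G>w_{it}\ge\gamma_i^{-2}\sum_{\tau\in U_j}\epsilon_\tau\ge2^{2j-2}\,\frac{2^{-j}}{16n}\sum_{\tau\in U_j}\|b^\tau\| .$$

Thus $\sum_{\tau\in U_j}\|b^\tau\|\le64\cdot2^{-j}nG$. Summing over $j$ bounds the norm of the second sum in (1.9) by $128\,nG$. □

**Theorem 1.4.** *Let $d\mapsto g(d)$ be any map satisfying (A3) and (A4). Then Algorithm 2 is well defined and*

$$\|g^1+\dots+g^N\|\le251\,nG\quad\text{for all }N.$$

*Proof.* Put $P^0=0$. We show by induction that the residual $\hat S^t$ at the end of stage $t$ has the form

$$\hat S^t=P^t-\sum_{i\le t}\theta_ib^i,\qquad 0\le\theta_i<1,\quad\text{at most $n$ of the $\theta_i$ nonzero.} \tag{1.10}$$

This holds for $t=0$. Step 5 of stage $t$ starts from $S=\hat S^{t-1}+b^t$. The coefficient of $b^i$ in $P^t$ is at least one and does not decrease with $t$. Hence $P^t-S$ is a non-negative combination of $b^1,\dots,b^t$, and Carathéodory's theorem for cones provides $z$. By (A4), Step 5 adds $\lfloor z_i\rfloor$ copies of $b^i$. This proves (1.10) with $\theta_i=z_i-\lfloor z_i\rfloor$.

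By Lemma 1.3 and (1.10) for $t-1$,

$$\|S\|\le248\,nG+nG+G\le250\,nG .$$

At any moment of Step 5, the number of copies of $b^i$ added differs from $\lambda z_i$ by at most one. The residual is therefore within $nG$ of $(1-\lambda)S+\lambda P^t$, whose norm is at most $250\,nG$. If Algorithm 1 stops, only zero vectors are added afterwards. □

The repetitions preserve the order $\sqrt n$ known from [9] for the total error in the objective.

**Theorem 1.5.** *Assume (A1)–(A4). Then the points generated by Algorithm 2 satisfy, in the coordinates (1.3),*

$$\sum_{k=1}^\infty\left(f(x^k)-f(x^*)\right)\le152\sqrt n\,G\,|x^*|. \tag{1.11}$$

*Proof.* By (1.2), $0\le f(x^k)-f(x^*)\le-\langle g^k,x^*\rangle$. In particular $\langle v^i,x^*\rangle\ge0$ for all $i$. By (1.10) and (1.9), the sum of the errors up to the end of stage $t$ is at most

$$-\langle P^t,x^*\rangle\le\sum_{\tau\le t}\epsilon_\tau\langle u^\tau,x^*\rangle+G\sum_{i\le t}\langle v^i,x^*\rangle .$$

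Since $a_{it}\ge\frac12$, relation (1.4) gives $\sum_i\langle v^i,x^*\rangle\le2\langle u^t,x^*\rangle$. By (1.8), the total is at most $(120+32)\sqrt n\,G|x^*|$. A search with $g^k=0$ has no error. □

The errors in (1.11) are not observable. A computable substitute is

$$\delta_k=\min_{\lambda\ge0}\Big\|g^k+\sum_{l<k}\lambda_lg^l\Big\|,$$

the part of $g^k$ that earlier subgradients cannot cancel. Since $\langle g^l,x^*\rangle\le0$, it certifies that

$$f(x^k)-f(x^*)\le\delta_k\|x^*\|_*,$$

where $\|\cdot\|_*$ is the dual norm. These bounds can be made summable too, and no repetitions are needed.

**Theorem 1.6.** *Assume (A3). For Algorithm 1 with $p=2+\log_2n$ one has*

$$\sum_k\delta_k\le192\,(5+2\log_2n)\,nG .$$

*Proof.* Here $g^t=b^t$. Divide the equality in (1.4) by $a_{tt}$ and use (1.3) and (1.6). With $B=n\sqrt{48q}$ this gives

$$\delta_t\le G\gamma_t^p\|u^t\|\le GB\gamma_t^p .$$

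Also $\delta_t\le G$, so $\delta_t\le G\min(1,B\gamma_t^p)\le GB^{1/p}\gamma_t$. Since $n\le2^p$ and $48(2p+1)\le16^p$, we have $B^{1/p}\le8$. Summation and (1.6) complete the proof. □

## 2 Explicit cone constraints

Let the directions be restricted to a closed convex cone $X$, for example the non-negative orthant. Conditions (A3) and (A4) are now required only for $d\in X$. The appropriate measure of the residual is its distance, in the norm $\|\cdot\|$, from

$$X^+=\{s:\langle s,x\rangle\ge0\ \text{ for all }x\in X\}.$$

**ALGORITHM 3**

Proceed as in Algorithm 2, with two changes.

**Step 1:** Replace the test $b^t=0$ by $b^t\in X^+$.

**Step 2:** Add the constraint $u\in X$.

**Theorem 2.1.** *Assume (A3) and (A4) on $X$. Then Algorithm 3 searches only in directions belonging to $X$, and*

$$\operatorname{dist}(S^N,X^+)\le251\,nG\quad\text{for all }N.$$

*If the answers come from a function satisfying (A1) and (A2), then (1.11) holds for every minimizer $x^*$ of $f$ on $X$.*

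*Proof.* If $b^t\notin X^+$, some $x\in X$ has $\langle v^t,x\rangle>0$. This direction is feasible at every point of $X$, so $\gamma_t>0$ as in Lemma 1.1. The computation in that lemma shows that

$$s^t:=\nabla F_t(u^t)=\nabla F_{t-1}(u^t)-3\gamma_t^{-p}v^t .$$

Optimality in Step 2 means that

$$\langle s^t,u-u^t\rangle\ge0\quad\text{for all }u\in X. \tag{2.1}$$

Thus $u^t$ minimizes $F_t$ on $X$, and $s^t\in X^+$. Lemma 1.1 follows, with minimization over $X$ and with $u^t-s^t$ on the left side of (1.4).

By (2.1) for $t$ and $t-1$ (where $s^0=0$), the equality in (1.7) becomes the inequality $\ge$, which suffices. Since $0\in X$, the rest of the proof of Lemma 1.2 is unchanged.

In (1.9), $u^\tau$ is replaced by $u^\tau-s^\tau$. Hence $\operatorname{dist}(P^t,X^+)\le248\,nG$. The distance from $X^+$ is convex and 1-Lipschitz, and adding an element of $X^+$ does not increase it. The proof of Theorem 1.4 therefore applies to this distance.

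Finally, $\langle s^\tau,x^*\rangle\ge0$, and by (1.2) a search with $g^k\in X^+$ has no error. So the proof of Theorem 1.5 applies as well. □

## 3 Lower bounds

A *rule* chooses each direction deterministically from the earlier answers $x^k$, $f(x^k)$ and $g^k$. As statements about all norms, Theorems 1.4 and 1.6 are optimal up to constant factors.

**Theorem 3.1.** *Let $\|\cdot\|$ be the $\ell_1$ norm and let $n\ge2$. For every rule, each of the following occurs for some function and some searches satisfying (A1)–(A4) with $G=1$:*

*(i) $\|S^n\|=n$ and $|S^n|\ge\sqrt n$;*

*(ii) $\sum_k\delta_k\ge n\log_2n-3n$.*

*Proof.* We answer the first $N$ directions $d^k$ by $x^k=0$, $f(x^k)=0$ and vectors $g^k$ with $\|g^k\|=1$ and $\langle g^k,d^k\rangle\ge0$. A repeated ray receives its old answer. Any such answers are realized by

$$f(x)=\max\left\{\langle g^1,x\rangle,\dots,\langle g^N,x\rangle,\ \|x\|_\infty-1\right\}\quad\text{if }\|x\|_\infty\le2,$$

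with $f=+\infty$ elsewhere. Indeed, $f\ge0=f(0)$ on the $k$th ray, and $g^k\in\partial f(0)$. The minimizer on any other ray has $\|x\|_\infty\le1$, where all subgradients have norm at most one. For those rays we fix any admissible answers.

(i) Take $N=n$. Answer the $i$th new ray by the coordinate vector $\pm e_i$, with the sign chosen so that $\langle g^k,d^k\rangle\ge0$ (cf. [2, Thm. 3.1]). No cancellation occurs, so $\|S^n\|=n$, and consequently $|S^n|\ge\sqrt n$.

(ii) We use a sorting argument, as in the learning of total orders [6]. Sort the indices $1,\dots,n$ by binary insertion. Whatever the outcomes, they agree with some total order $\prec$, and the number of comparisons is at least

$$N=\sum_{m=2}^n\lfloor\log_2m\rfloor\ge n\log_2n-3n .$$

For each new ray $d^k$, take the next pair to be compared and name it $(i,j)$ so that $d^k_i\ge d^k_j$. Declare $i\prec j$ and answer $g^k=(e_i-e_j)/2$.

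Fix $k\le N$, with $g^k=(e_i-e_j)/2$. Put $y_m=1$ for $m\preceq i$ and $y_m=-1$ otherwise. Then $\langle g^k,y\rangle=1$, and $\langle g^l,y\rangle\ge0$ for all $l\le N$. Since $\|y\|_\infty=1$, it follows that $\delta_k\ge1$. □

For the Euclidean norm, these results place the best constant in Theorem 1.4 between $\sqrt n$ and $251n$. We do not determine its order.

Condition (A4) cannot be omitted from Theorem 1.4. For $n\ge2$, condition (A3) alone permits a Euclidean unit answer $g^{N+1}\perp d^{N+1}$ with $\langle g^{N+1},S^N\rangle\ge0$ at every iteration. Then $|S^N|^2\ge N$.

## 4 Applications

If the answers may be reweighted afterwards, cutting plane methods with accuracy certificates already reduce the residual at a linear rate [11]. The results above concern situations in which every answer is a decision that is carried out.

*Constraint aggregation*

Consider a feasible problem

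$$\min h(y)\quad\text{subject to}\quad c(y)\le0,\ \ y\in Y, \tag{4.1}$$

with optimal value $h^*$. The set $Y$ is compact, and $h:Y\to\mathbb R$ and $c:Y\to\mathbb R^n$ are continuous. Convexity is not assumed, so $Y$ may be a finite set of integer points. For $d\ge0$ fix a solution $y(d)$ of the problem with one aggregated constraint,

$$\min h(y)\quad\text{subject to}\quad\langle d,c(y)\rangle\le0,\ \ y\in Y. \tag{4.2}$$

The map $g(d)=-c(y(d))$ satisfies (A3) and (A4) on $X=\mathbb R^n_+$, and (4.2) is a relaxation of (4.1). By Theorem 2.1 with the $\ell_1$ norm, the successive solutions $y^k$ satisfy

$$h(y^k)\le h^*\ \text{ for all }k,\qquad \Big\|\Big(\sum_{k=1}^Nc(y^k)\Big)_+\Big\|_1\le251\,n\max_{y\in Y}\|c(y)\|_1\ \text{ for all }N.$$

For equality constraints, Theorem 1.4 bounds $\|\sum_kc(y^k)\|$ in the same way. The average violation is thus $O(n/N)$. The rate of the aggregation method of [4] is $O(1/\sqrt N)$, so the new bound is better once $N$ exceeds a multiple of $n^2$. No constraint qualification or bound on the multipliers is involved.

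*Price adjustment*

Let $\zeta(\pi)$ be the excess demand for $n$ goods in one period, at prices $\pi\ge0$, $\pi\ne0$. Suppose that the function $\zeta$ is the same in every period, that $\|\zeta(\pi)\|_1\le G$, and that the budget inequality $\langle\pi,\zeta(\pi)\rangle\le0$ holds. A seller who does not know $\zeta$ posts prices and meets the excess demand from stock.

Put $g(\pi)=-\zeta(\pi)$, and let the direction $0$ stand for any fixed price vector. Theorem 2.1 gives prices $\pi^k$ for which

$$\Big\|\Big(\sum_{k=1}^N\zeta(\pi^k)\Big)_+\Big\|_1\le251\,nG\quad\text{for all }N.$$

An initial stock of $251\,nG$ units of each good therefore suffices forever. The demand need not be continuous or monotone, and an equilibrium need not exist.

## References

[1] F. Bach, S. Lacoste-Julien and G. Obozinski, "On the equivalence between herding and conditional gradient algorithms", *Proceedings of ICML*, 2012.

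[2] Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas and D. Wang, "Efficient online inverse optimization with $O(d)$ regret", arXiv:2609.13440, 2026.

[3] Y. Chen, M. Welling and A. Smola, "Super-samples from kernel herding", *Proceedings of UAI*, 2010.

[4] Yu.M. Ermoliev, A.V. Kryazhimskii and A. Ruszczyński, "Constraint aggregation principle in convex optimization", *Mathematical Programming* 76 (1997) 353–372.

[5] Yu.M. Ermoliev and A. Ruszczyński, "Convex optimization by radial search", working paper WP-95-036, IIASA, Laxenburg, 1995.

[6] S.A. Goldman, R.L. Rivest and R.E. Schapire, "Learning binary relations and total orders", *SIAM Journal on Computing* 22 (1993) 1006–1034.

[7] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme and J. Schneider, "Contextual recommendations and low-regret cutting-plane algorithms", *Proceedings of NeurIPS*, 2021.

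[8] V.S. Grinberg and S.V. Sevast'yanov, "Value of the Steinitz constant", *Functional Analysis and Its Applications* 14 (1980) 125–126.

[9] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme and D.P. Woodruff, "Optimal and efficient online inverse optimization", arXiv:2610.08735, 2026.

[10] F. John, "Extremum problems with inequalities as subsidiary conditions", in *Studies and Essays Presented to R. Courant*, Interscience, New York, 1948, 187–204.

[11] A. Nemirovski, S. Onn and U.G. Rothblum, "Accuracy certificates for computational problems with convex structure", *Mathematics of Operations Research* 35 (2010) 52–78.

[12] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[13] S. Sakaue, "Tight regret bound for online inverse linear optimization via multiscale matrix weights", arXiv:2609.26978, 2026.
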